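\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Short Proofs of the Javanmard--Woodruff Bounds: Coordinate-wise Mutual Information and High-Noise Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be uniform on the Boolean hypercube, and let $Y$ be the result of passing $X$ through a binary symmetric channel with crossover probability $\alpha$. Answering a question of Courtade and Kumar, Javanmard and Woodruff~\cite{JW} proved that $\sum_i I(b(X);Y_i)\le 1-H(\alpha)$ for every Boolean function $b$, balanced or not. We prove this theorem in a few lines by conditioning on the output of $b$. The proof uses only the power series of the binary entropy and Parseval's identity. We also give a short proof, without hypercontractivity, of their $O(\lambda^2)$ error bound for the entropy of a bounded density under noise, where $\lambda=(1-2\alpha)^2$. From it we recover their linear Fourier concentration bound for $\lambda>0$, and the Courtade--Kumar inequality in the explicit range $\lambda\le10^{-4}$.
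\end{abstract}

\section{Introduction}

A recurring question in information theory and in the analysis of Boolean functions is how much a single bit, computed from a random string, can reveal about a noisy copy of that string.

Let $X$ be uniform on $\{-1,1\}^n$, and obtain $Y$ by flipping each coordinate of $X$ independently with probability $\alpha\in[0,1/2]$. Information is measured in bits, and $H$ denotes both Shannon entropy and the binary entropy function. A dictatorship $b(x)=\pm x_i$ has $I(b(X);Y)=1-H(\alpha)$. Courtade and Kumar proposed that no Boolean function does better.

\begin{conjecture}[Courtade--Kumar~\cite{CK}]\label{conj:CK}
Every $b:\{-1,1\}^n\to\{-1,1\}$ satisfies $I(b(X);Y)\le 1-H(\alpha)$.
\end{conjecture}

For balanced $b$ they proved the same bound on $\sum_i I(b(X);Y_i)$, and they asked whether balance is needed. Javanmard and Woodruff~\cite{JW} showed that it is not. They also sharpened the estimates with which Samorodnitsky~\cite{Sam} had proved the conjecture at high noise.

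Several proofs of the full conjecture appeared later in 2026, including~\cite{Chen,KS,KT,MB}. Each implies the coordinate-wise bound, because independence of the $Y_i$ gives $\sum_i I(b(X);Y_i)\le I(b(X);Y)$. This route is much longer than the one in~\cite{JW}. The shortest of these proofs that we know, the induction of Kramer and Saglam~\cite{KS}, rests on a scalar inequality whose verification alone takes several pages.

\subsection{Our Contributions}

We give a simpler proof of the coordinate-wise theorem, and then treat the high noise results of~\cite{JW}. No result from the papers above is used in the proofs.

Throughout, $\rho=1-2\alpha$ and $\lambda=\rho^2$. The Fourier coefficients of a function $f$ on the cube are $\hat f(S)=\E[f(X)\prod_{i\in S}X_i]$, and $L_1(f)=\sum_i\hat f(\{i\})^2$. Parseval's identity gives $L_1(f)\le\sum_{S\ne\emptyset}\hat f(S)^2=\Var(f)$.

\subsubsection{The Coordinate-wise Bound}

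Our main contribution is a short proof of the following theorem.

\begin{theorem}[Coordinate-wise Bound; Theorem 2 of~\cite{JW}]\label{thm:main}
For every $n\ge1$, every $\alpha\in[0,1/2]$ and every $b:\{-1,1\}^n\to\{-1,1\}$,
\[
\sum_{i=1}^n I(b(X);Y_i)\le 1-H(\alpha).
\]
\end{theorem}

The proof in~\cite{JW} writes each term as $H(b)-H(b\mid Y_i)$. It then compresses $b$ to a monotone function, maximizes a convex function over a polytope in two cases, and compares the resulting bounds by differentiating in $\rho$. We write each term as $H(Y_i)-H(Y_i\mid b)$ instead. Since $Y_i$ is unbiased whatever the bias of $b$, none of those steps is needed. The $i$-th term is at most $1-H(\alpha)$ times the squared correlation of $b(X)$ with $X_i$, and the squared correlations sum to at most one.

The ingredients are standard. For balanced $b$ the argument reduces to convexity and Parseval's identity, as in~\cite{CK}. The closest calculation we know is in Kramer and Saglam~\cite[Appendix A]{KS}. They condition on the output bit in the same way, use the same series, and obtain the noiseless case of our single-coordinate estimate~\eqref{eq:single}. The sum of squared conditional means that we bound also appears in~\cite[Section VI-B]{MB}, as a leading coefficient at high noise. Our observation is that the squared conditional mean can be factored out of the whole series, leaving exactly $1-H(\alpha)$ at every noise level.

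\subsubsection{Entropy Bounds in High Noise}

Let $T_\alpha f(x)=\E[f(Y)\mid X=x]$. This operator multiplies $\hat f(S)$ by $\rho^{|S|}$. For $f\ge0$ with $\E f=1$, let $\Ent(f)=\E[f\log_2f]$.

\begin{theorem}[Entropy Expansion]\label{thm:entropy}
For every $\alpha\in[0,1/2]$ and every $f:\{-1,1\}^n\to[0,\infty)$ with $\E f=1$,
\[
\left|\Ent(T_\alpha f)-\frac{L_1(f)}{2\ln2}\,\lambda\right|\le\frac{25\,\E[f^2]}{\ln2}\,\lambda^2 .
\]
\end{theorem}

If $f\le M$ then $\E[f^2]\le M$, so this contains Theorem 3 of~\cite{JW}. The proof there uses two lemmas of~\cite{Sam} on the even and odd parts of $f$, followed by hypercontractive moment bounds. Ours averages one pointwise Taylor inequality. Taylor expansion and a fourth moment bound were combined earlier, for balanced Boolean functions, by Ordentlich, Shayevitz and Weinstein~\cite{OSW}.

\begin{theorem}[Fourier Concentration]\label{thm:conc}
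If $\alpha\in[0,1/2)$ and $b:\{-1,1\}^n\to\{-1,1\}$ satisfies $I(b(X);Y)\ge1-H(\alpha)$, then
\[
\sum_{|S|\ge2}\hat b(S)^2\le100\,\lambda\,\Var(b).
\]
\end{theorem}

This is Theorem 4 of~\cite{JW}, with an explicit constant and no hypothesis on the bias.

\begin{theorem}[An Explicit High Noise Range]\label{thm:range}
If $\lambda\le10^{-4}$, then $I(b(X);Y)\le1-H(\alpha)$ for every $b:\{-1,1\}^n\to\{-1,1\}$.
\end{theorem}

Theorem 5 of~\cite{JW} asserts that such a threshold exists and that it exceeds the one in~\cite{Sam}. Both of those thresholds are unspecified constants, and we make no numerical comparison with them. The comparison in~\cite{JW} rests on improving the concentration rate from $O(\lambda^{1/3})$ to $O(\lambda)$, which Theorem~\ref{thm:conc} recovers. In view of~\cite{Chen,KS,KT,MB}, the interest of Theorem~\ref{thm:range} lies only in its proof.

\subsection{Organization}

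Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:high} derives Theorems~\ref{thm:range} and~\ref{thm:conc}. Section~\ref{sec:app} applies the argument of Section~\ref{sec:main} to equality cases and to more general inputs and outputs. The appendix proves a lemma used in Section~\ref{sec:high}, and Theorem~\ref{thm:entropy}.

\section{The Coordinate-wise Mutual Information Bound}\label{sec:main}

For a Boolean function $b$, write $B=b(X)$, $\mu=\E B$, $v=\Var(B)=1-\mu^2$ and $z_i=\hat b(\{i\})$.

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that $b$ is not constant, so $v>0$. For $|t|\le1$ let
\begin{equation}\label{eq:series}
\phi(t):=1-H\Big(\frac{1+t}{2}\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)} .
\end{equation}
(The series comes from integrating $\phi''(t)=1/((1-t^2)\ln2)$ twice.) Then $\phi(\rho)=1-H(\alpha)$. Since the coefficients are positive and $t^{2k}\le t^2$,
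\begin{equation}\label{eq:scale}
\phi(\rho t)\le t^2\phi(\rho)\qquad(|t|\le1).
\end{equation}

\medskip
\noindent\textbf{Step 1: Conditioning on the Output.}
Let $m_i=\E[X_i\mid B]\in[-1,1]$. The sign $Y_i$ is uniform, and its conditional mean given $B$ is $\rho m_i$. Hence
\begin{equation}\label{eq:step1}
I(B;Y_i)=1-H(Y_i\mid B)=\E\,\phi(\rho m_i)\le\phi(\rho)\,\E[m_i^2].
\end{equation}

\medskip
\noindent\textbf{Step 2: Summing over the Coordinates.}
Since $B$ takes two values, every mean-zero function of $B$ is a multiple of $B-\mu$. From $\E m_i=0$ and $\E[m_iB]=z_i$ we get $m_i=z_i(B-\mu)/v$, so $\E[m_i^2]=z_i^2/v$. Thus
\begin{equation}\label{eq:single}
I(B;Y_i)\le\big(1-H(\alpha)\big)\,\frac{z_i^2}{v}.
\end{equation}
By Parseval's identity $\sum_iz_i^2\le v$, and the theorem follows. \qed

\section{The High Noise Regime}\label{sec:high}

We follow the route of~\cite{Sam,JW}: the entropy expansion gives Fourier concentration, concentration singles out one coordinate, and a local estimate finishes the proof. Here the local estimate comes from~\eqref{eq:single} and the chain rule. We keep the notation of Section~\ref{sec:main} and put
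\[
\xi=\sum_{|S|\ge2}\hat b(S)^2=v-L_1(b).
\]
Note that~\eqref{eq:series} gives $\phi(\rho)\ge\lambda/(2\ln2)$.

\subsection{Proof of Theorem~\ref{thm:range}}

We use the following form of the Friedgut--Kalai--Naor theorem~\cite{FKN}, proved in Appendix~\ref{app:fkn}.

\begin{lemma}\label{lem:fkn}
Let $b:\{-1,1\}^n\to\{-1,1\}$ have $\xi\le1/100$, and put $z_0=\mu$. Then some $k\in\{0,\dots,n\}$ satisfies $\sum_{0\le i\le n,\ i\ne k}z_i^2\le\frac34\xi$.
\end{lemma}

The case $\lambda=0$ is trivial. Suppose that $0<\lambda\le10^{-4}$ and $I(B;Y)>\phi(\rho)$. Then $v>0$, and Theorem~\ref{thm:conc} gives $\xi\le v/100$. Take $k$ from Lemma~\ref{lem:fkn}. If $k=0$, then $v=L_1(b)+\xi\le\frac74\xi<v$, which is impossible. So $k\ge1$. Set
\[
w=L_1(b)-z_k^2,\qquad D=v-z_k^2=w+\xi .
\]
The lemma says that $\mu^2+w\le\frac34\xi$. In particular $|\mu|\le0.1$ and $w\le\frac37D$. By~\eqref{eq:single} and $v\le1$,
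\begin{equation}\label{eq:loss}
I(B;Y_k)\le\phi(\rho)\Big(1-\frac Dv\Big)\le\phi(\rho)-\frac{\lambda D}{2\ln2}.
\end{equation}

Next, let $g=\E[B\mid Y]=T_\alpha b(Y)$ and $g_k=\E[B\mid Y_k]=\mu+\rho z_kY_k$. We have $|g_k|\le0.11$, and Parseval's identity gives $\E(g-g_k)^2\le\lambda w+\lambda^2\xi$. By $\ln x\le x-1$, the relative entropy of a sign with mean $s$ from a sign with mean $t$ is at most $(s-t)^2/((1-t^2)\ln2)$. Averaging this bound at $(s,t)=(g,g_k)$ yields
\begin{equation}\label{eq:gain}
I(B;Y\mid Y_k)\le\frac{\lambda w+\lambda^2\xi}{(1-0.11^2)\ln2}
\le\frac{3/7+10^{-4}}{1-0.11^2}\cdot\frac{\lambda D}{\ln2}
\le\frac{\lambda D}{2\ln2}.
\end{equation}
Adding~\eqref{eq:loss} and~\eqref{eq:gain} gives $I(B;Y)\le\phi(\rho)$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}

Since $\lambda>0$, the hypothesis forces $b$ to be nonconstant. The event $B=\pm1$ has probability $p_\pm=(1\pm\mu)/2$. Given this event, $X$ has density $f_\pm=(1\pm b)/(1\pm\mu)$ with respect to the uniform measure, and $Y$ has density $T_\alpha f_\pm$. Therefore $I(B;Y)=\sum_\pm p_\pm\Ent(T_\alpha f_\pm)$. Moreover,
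\[
p_\pm\E[f_\pm^2]=1,\qquad
\sum_\pm p_\pm L_1(f_\pm)=\sum_\pm\frac{L_1(b)}{2(1\pm\mu)}=\frac{L_1(b)}{v}=1-\frac\xi v .
\]
Applying Theorem~\ref{thm:entropy} to $f_+$ and $f_-$ gives
\[
\frac\lambda2\le(\ln2)\,I(B;Y)\le\frac\lambda2\Big(1-\frac\xi v\Big)+50\lambda^2 .
\]
Hence $\xi\le100\lambda v$. \qed

\section{Further Applications}\label{sec:app}

\subsection{Equality Cases}

For $\alpha<1/2$, equality in Theorem~\ref{thm:main} holds only for dictatorships. Indeed, equality requires $\sum_i z_i^2=v>0$, so some $z_i$ is nonzero and $m_i=z_i(B-\mu)/v$ never vanishes. Inequality~\eqref{eq:scale} is strict for $0<|t|<1$, so equality in~\eqref{eq:step1} forces $|m_i|=1$. Then $X_i$ is a function of $B$, that is, $B=\pm X_i$.

\subsection{Pairwise Independent Inputs and Larger Outputs}

\begin{corollary}
Let $X_1,\dots,X_n$ be pairwise independent uniform signs, and let $B$ be a random variable with at most $M$ values, jointly distributed with them. Obtain $Y_i$ by flipping $X_i$ with probability $\alpha$, independently of $(X,B)$. Then
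\[
\sum_{i=1}^nI(B;Y_i)\le(M-1)\big(1-H(\alpha)\big).
\]
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:step1} holds unchanged. Let $Z_1,\dots,Z_d$, with $d\le M-1$, be an orthonormal basis of the mean-zero functions of $B$. The $X_i$ are orthonormal, so Bessel's inequality gives $\sum_i\E[m_i^2]=\sum_j\sum_i(\E[X_iZ_j])^2\le d$.
\end{proof}

For $M=2^k$ the bound is attained when $B$ is uniform on $\{-1,1\}^k$ and the $X_i$ are its $2^k-1$ nonconstant parities.

\section{Conclusion}

After conditioning on the output of the function, the coordinate-wise theorem of~\cite{JW} is the inequality $\phi(\rho t)\le t^2\phi(\rho)$ followed by Parseval's identity, and the bias needs no separate treatment. At high noise, the same single-coordinate estimate handles functions close to a dictatorship, and low moments of the linear part handle the rest.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:fkn}}\label{app:fkn}

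As in the usual proof~\cite[Section 9.1]{OD}, we bound the variance of the square of the affine part of $b$. A direct computation takes the place of hypercontractivity.

Put $x_0=1$ and $a=\sum_{i=0}^nz_ix_i$. Let $e_j$ be the $j$-th elementary symmetric polynomial in $z_0^2,\dots,z_n^2$. Then
\[
\E[a^2]=e_1=1-\xi,\qquad \E[a^4]=e_1^2+4e_2 .
\]
The part of $a^3$ on levels at least two is $6\sum_{0\le i<j<l\le n}z_iz_jz_l\,x_ix_jx_l$, whose $L^2$ norm is $6\sqrt{e_3}$. The function $a-b$ is supported on those levels and has norm $\sqrt\xi$. Since $b^2=1$,
\[
a^4-a^2=2a^3(a-b)-a^2(a-b)^2\le2a^3(a-b).
\]
Taking expectations and applying Cauchy--Schwarz gives
\[
4e_2-e_1\xi\le12\sqrt{\xi e_3}\le12\,e_2\sqrt{\xi/e_1}\le\tfrac43e_2 .
\]
The second step uses $e_1e_3\le e_2^2$. This holds because the monomials $z_i^4z_j^2z_l^2$ and $z_i^2z_j^2z_l^2z_m^2$ that make up $e_1e_3$ have coefficients $1$ and $4$ there, against $2$ and $6$ in $e_2^2$. The third step uses $\xi/e_1\le1/99$.

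Hence $2e_2\le\frac34e_1\xi$. Choose $k$ with $z_k^2$ largest. Then
\[
e_1(e_1-z_k^2)\le e_1^2-\sum_{i=0}^nz_i^4=2e_2\le\tfrac34e_1\xi ,
\]
and dividing by $e_1$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:entropy}}

\noindent$\bullet$ \textbf{A Pointwise Expansion.}
The linear part of $T_\alpha f$ has size $\rho$, and the higher levels have size $\rho^2$. The next lemma, proved below, is a Taylor expansion adapted to these two scales.

\begin{lemma}\label{lem:taylor}
If $\ell$ and $r$ are real numbers and $u=\ell+r\ge-1$, then, with $0\ln0=0$,
\[
\Big|(1+u)\ln(1+u)-u-\frac{\ell^2}2-\ell r+\frac{\ell^3}6\Big|\le\big(\ell^2+2|r|\big)^2 .
\]
\end{lemma}

\medskip
\noindent$\bullet$ \textbf{Averaging over the Cube.}
Let $a=\sum_i\hat f(\{i\})x_i$ and $L=L_1(f)$. Expanding the fourth power gives $\E[a^4]=3L^2-2\sum_i\hat f(\{i\})^4\le3L^2$. Since $f$ is a probability density, two applications of Cauchy--Schwarz give
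\[
L^2=(\E[fa])^2\le\E[fa^2]\le\sqrt3\,L\,\|f\|_2 .
\]
Hence $\|a^2\|_2\le\sqrt3\,L\le3\|f\|_2$.

Write $T_\alpha f=1+\ell+r$, where $\ell=\rho a$ and $r$ is the part on levels at least two. Parseval's identity gives $\|r\|_2\le\lambda\|f\|_2$, so
\[
\big\|\ell^2+2|r|\big\|_2\le5\lambda\|f\|_2 .
\]
Now average Lemma~\ref{lem:taylor}, which applies because $T_\alpha f\ge0$. We have $\E[\ell+r]=\E[\ell r]=0$ by orthogonality, $\E[\ell^3]=0$ because $\ell$ is odd, and $\E[\ell^2]=\lambda L$. Therefore
\[
\Big|(\ln2)\,\Ent(T_\alpha f)-\frac{\lambda L}2\Big|\le25\lambda^2\,\E[f^2],
\]
which is the theorem. \qed

\medskip
As noted in~\cite{JW}, dictatorships show that the order $\lambda^2$ is optimal. For $f=1+x_1$ we have $L_1(f)=1$ and $\Ent(T_\alpha f)=\phi(\rho)\ge(\lambda/2+\lambda^2/12)/\ln2$.

\subsection{Proof of Lemma~\ref{lem:taylor}}

Let $s=\ell^2+2|r|$ and $\theta(u)=(1+u)\ln(1+u)-u-u^2/2$. The expression to be bounded equals $\theta(u)+\ell^3/6+r^2/2$. Since $r^2/2\le s^2/8$, it suffices to show that $|\theta(u)+\ell^3/6|\le\frac23s^2$.

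\medskip
\noindent\textbf{Case 1: $|u|\le1$.}
Here $u^2=\ell^2+2ur-r^2\le s$. Also $\ell^2\le s$, so $|u^3-\ell^3|\le3s|r|\le\frac32s^2$. Taylor's formula, extended by continuity to $u=-1$, gives
\[
\theta(u)+\frac{u^3}6=\frac{u^4}3\int_0^1\Big(\frac{1-t}{1+tu}\Big)^3dt\in\Big[0,\frac{s^2}3\Big].
\]
Hence $|\theta(u)+\ell^3/6|\le s^2/3+s^2/4\le\frac23s^2$.

\medskip
\noindent\textbf{Case 2: $u>1$.}
Here $s\ge2|\ell|-1+2|r|\ge2u-1>u>1$. We have $\theta(0)=\theta'(0)=0$ and $|\theta''|\le1$ on $[0,\infty)$, so $|\theta(u)|\le u^2/2\le s^2/2$. Also $|\ell|^3\le s^{3/2}\le s^2$. Hence $|\theta(u)+\ell^3/6|\le s^2/2+s^2/6=\frac23s^2$. \qed

\end{document}
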